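# Generic Topology Identification of Heterogeneous SISO Networks: How Few Inputs and Outputs Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many external inputs and outputs are needed to identify the interconnection matrix of a network of $N$ known single-input single-output (SISO) linear systems. Each external signal may involve many nodes. For identical nodes the answer is known to be $N+1$, whatever their order. We show that heterogeneous nodes of order $d$, with $2\le d<N$, reduce this number by essentially a factor $d$, and by no more. With fewer than $\lfloor N/d\rfloor+1$ inputs and outputs in total, almost no interconnection matrix is even locally identifiable. With $\lceil N/d\rceil+1$ of them, generic node dynamics and generic input and output matrices make almost every interconnection matrix globally identifiable. The lower bound is always attained for local identifiability. It is attained for global identifiability if $d$ divides $N$ or if $N\ge 3d^4$.

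## 1 Introduction

Topology identification aims to recover the couplings of a dynamical network from external measurements. In a large network one cannot expect to drive or to read every node separately. It is therefore important to know how few external signals are enough.

Van Waarde, Tesi and Camlibel (2021) studied identifiability for networks with known linear nodes and an unknown interconnection matrix. Their general criterion assumes that the outputs of all nodes can be read off from the measurements. For $N$ identical SISO nodes, they proved that one needs either $N$ independent outputs or $N$ independent inputs, extending a result of Paré, Chetty and Warnick (2013). They also gave a heterogeneous network with two nodes that escapes this requirement. How much heterogeneity can save in larger networks was not determined.

Zhou (2020) and Zhou and Yin (2021) give rank conditions for related models, in which each subsystem has its own external signals. Gill and Li (2026) describe the networks of scalar states that produce the same partial measurements. For networks with unknown dynamic edges, Legat and Hendrickx (2020) give a test for generic local identifiability, and Cheng et al. (2023) give a necessary condition for identifiability. Hansson (2026) shows that generic local identifiability does not imply generic global identifiability in that setting. To our knowledge, the dependence of the required number of external signals on the order of the nodes has not been established.

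We determine this dependence for SISO nodes. Our contributions are as follows.

1. We prove a lower bound that holds for all node dynamics of order at most $d$. Identifying almost every interconnection matrix takes at least $\lfloor N/d\rfloor+1$ inputs and outputs in total.
2. For $2\le d<N$, we show that this bound is exact for local identifiability. For global identifiability it is off by at most one, and it is exact if $d$ divides $N$ or $N\ge3d^4$. Generic nodes, generic inputs and a single generic output achieve these results.

The lower bound is a dimension count, so most of the work lies in attaining it. We linearize as in Glover and Willems (1974). To pass from local to global identifiability, we use the fact that two generic parameters with the same data determine the same tangent space. This idea comes from Connelly's (2005) work on rigidity.

Section 2 sets up the problem. Section 3 states the main theorem and derives a necessary and a sufficient condition for identifiability. Section 4 contains the constructions, and Section 5 concludes.

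### Notation

The standard basis vectors are $e_i$, and $\otimes$ is the Kronecker product. A property of complex parameters is *generic* if it holds outside a proper algebraic subset.

A homogeneous linear system of equations is *regular* if its only solution is zero. We often use the following *specialization principle*: a system whose coefficients are rational in some parameters is generically regular as soon as it is regular at one point where the coefficients are defined.

## 2 Problem formulation

Consider $N$ SISO nodes
$$x_i(t+1)=A_ix_i(t)+B_iv_i(t),\qquad w_i(t)=C_ix_i(t),$$
with $x_i(t)\in\mathbb R^d$. Nodes of lower order are included by adding disconnected states. The nodes are coupled by
$$v=Qw+Ru,\qquad y=Sw,$$
where $Q\in\mathbb R^{N\times N}$, $R\in\mathbb R^{N\times m}$ and $S\in\mathbb R^{p\times N}$. We write $R_i$ for the rows of $R$ and $S_i$ for the columns of $S$.

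Let $A,B,C$ be the block diagonal matrices formed from the nodes. Put $n=dN$, $A_Q=A+BQC$ and $G(z)=C(zI-A)^{-1}B=\operatorname{diag}(G_i(z))$. The transfer matrix from $u$ to $y$ is
$$F_Q(z)=SC(zI-A_Q)^{-1}BR=S(I-G(z)Q)^{-1}G(z)R .$$
It is determined by the vector $\Phi(Q)$ of its first $2n$ Markov parameters.

The nodes, $R$ and $S$ are known. Together they form a *design* of type $(d,m,p)$, where $m,p\ge1$. The *interconnection matrix* $Q$ is unknown and unconstrained.

**Definition 1.** The matrix $Q$ is *identifiable* if $F_{\bar Q}\ne F_Q$ for every real $\bar Q\neq Q$. It is *locally identifiable* if this holds for all real $\bar Q\ne Q$ near $Q$.

The first notion is the topological identifiability of van Waarde et al. (2021, Prop. 1).

**Definition 2.** A design is *(locally) identifying* if Lebesgue almost every real $Q$ is (locally) identifiable. The least value of $m+p$ over identifying designs is $\kappa(N,d)$. The least value over locally identifying designs is $\kappa_{\rm loc}(N,d)$.

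If the nodes are required to be identical, an identifying design needs $m+p\ge N+1$, and $N+1$ suffices (van Waarde et al., 2021, Thms. 5 and 7). We drop that requirement.

**Problem 1.** Determine $\kappa(N,d)$ and $\kappa_{\rm loc}(N,d)$.

## 3 Conditions for topological identifiability

The table lists our theorems.

| Result | Content |
|---|---|
| Thm. 1 | Least total number of inputs and outputs |
| Thm. 3 | Necessary condition on $(m,p)$, for every design |
| Thm. 9 | Sufficient conditions on $(m,p)$, for almost every design |
| Thm. 11 | Reconstruction of every $Q$ within a given norm bound |

**Theorem 1.** *Let $2\le d<N$. Then*
$$\kappa_{\rm loc}(N,d)=\lfloor N/d\rfloor+1\le\kappa(N,d)\le\lceil N/d\rceil+1 .$$
*Moreover, $\kappa(N,d)=\lfloor N/d\rfloor+1$ in each of the following cases:*

*(i) $d$ divides $N$;*

*(ii) $N\ge d(d+1)$ and $d$ does not divide $N+1$;*

*(iii) $N\ge3d^4$.*

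*Each of these upper bounds is achieved by almost every design with $p=1$ and the corresponding value of $m$.*

The proof is completed in Section 4.3. Inputs and outputs can be interchanged by transposing $F_Q$.

**Example 1.** Ten identical second-order nodes need eleven external signals. After a generic, arbitrarily small perturbation of the nodes, one generic input and five generic outputs identify almost every $Q$. No design with ten second-order nodes does so with five signals in total.

**Remark 1.** It matters that $R$ and $S$ are general matrices. Suppose that $R_i=0$ and $S_i=0$ for some node $i$. Then multiplying row $i$ of $Q$ by a nonzero constant, and dividing column $i$ by it, leaves $F_Q$ unchanged. So the external signals must jointly involve every node.

### 3.1 Linearization and the lower bound

We work with complex designs in diagonal form:
$$A_j=\operatorname{diag}(\lambda_{j0},\dots,\lambda_{j,d-1}),\quad B_j=(1,\dots,1)^\top,\quad C_j=(c_{j0},\dots,c_{j,d-1}).$$
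Thus $G_j(z)=\sum_kc_{jk}/(z-\lambda_{jk})$. States are indexed by pairs $(j,k)$, and we write $\theta=(\lambda,c,R,S)$.

A generic complex design is brought to this form by changing coordinates in each node, which does not affect $F_Q$. Hence an identifiability property that holds for generic $(\theta,Q)$ holds for a generic pair of a complex design and a matrix $Q$. A proper algebraic set meets the real points in a null set. By Fubini's theorem, the property then holds for almost every $Q$ in almost every real design.

The realization $(A_Q,BR,SC)$ is generically minimal. Indeed, it is minimal at $Q=0$ if the $\lambda_{jk}$ are distinct and all $c_{jk}$, $R_j$, $S_j$ are nonzero. We recall a standard fact about minimal realizations.

**Lemma 2.** *Let $(\mathsf A,\mathsf B,\mathsf C)$ be minimal. The derivative of its transfer matrix in the direction $(\delta\mathsf A,\delta\mathsf B,\delta\mathsf C)$ vanishes if and only if, for some $X$,*
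$$\delta\mathsf A=\mathsf AX-X\mathsf A,\qquad\delta\mathsf B=-X\mathsf B,\qquad\delta\mathsf C=\mathsf CX .$$

**Proof.** These directions are tangent to similarity transformations, which proves sufficiency.

For necessity, let $\mathcal O$ and $\mathcal K$ be the observability and controllability matrices. The products $\mathcal{OK}$ and $\mathcal O\mathsf A\mathcal K$ consist of Markov parameters, so their derivatives vanish. Put $X=-\delta\mathcal K\,\mathcal K^\dagger$, where $\mathcal K^\dagger$ is a right inverse. From $\delta\mathcal O\,\mathcal K+\mathcal O\,\delta\mathcal K=0$ we get $\delta\mathcal O=\mathcal OX$, and then $\delta\mathcal K=-X\mathcal K$. The first blocks give $\delta\mathsf C$ and $\delta\mathsf B$. Finally, $\mathcal O(X\mathsf A+\delta\mathsf A-\mathsf AX)\mathcal K=0$ gives $\delta \mathsf A$. $\square$

Consider the following system in the unknowns $X\in\mathbb C^{n\times n}$ and $\Delta\in\mathbb C^{N\times N}$:
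$$A_QX-XA_Q=B\Delta C,\qquad XBR=Y,\qquad SCX=0. \tag{1}$$
We call it $\Sigma$ when $Y=0$. We also allow $p=0$ in $\Sigma$, in which case the last equation is absent.

At a minimal realization, a solution of $\Sigma$ with $\Delta=0$ has $X=0$, by controllability. So by Lemma 2, $\Sigma$ is regular there exactly when the derivative of $\Phi$ at $Q$ is injective. In that case $Q$ is locally identifiable.

**Theorem 3.** *Let $d\ge 1$ and $1\le m,p\le N$, and suppose that*
$$d(m+p)<N+\frac{mp}{N}. \tag{2}$$
*Then, for every design of type $(d,m,p)$, almost no $Q$ is locally identifiable.*

**Proof.** For generic $(\theta,Q)$ the realization is minimal, $\operatorname{rank}BR=m$ and $\operatorname{rank}SC=p$. The last two equations of $\Sigma$ confine $X$ to a space of dimension $(n-m)(n-p)$. The first imposes $n^2$ conditions. Inequality (2) says that $(n-m)(n-p)+N^2>n^2$, so $\Sigma$ is not regular.

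Hence the Jacobian of $\Phi$ generically has rank less than $N^2$. Its minors are polynomials, so the same is true for every design and every $Q$.

Now fix a real design. Outside a closed null set of matrices $Q$, the Jacobian has its maximal rank. By the constant rank theorem, each such $Q$ lies on a real manifold of positive dimension on which $\Phi$ is constant. $\square$

For $d=1$, inequality (2) reads $(N-m)(N-p)>0$. This is the obstruction known for identical nodes.

### 3.2 From local to global identifiability

Local identifiability is not enough, even when the data have more dimensions than $Q$.

**Example 2.** Let $m=p=1$, let all $R_i$ and $S_i$ be nonzero, and put $D=\operatorname{diag}(R_i/S_i)$. Transposing the scalar $F_Q$ shows that $Q$ and $DQ^\top D^{-1}$ have the same transfer function. This holds for all node dynamics.

We therefore introduce a stronger linear test. The system $\Sigma^+$ consists of $m$ copies of (1). Copy $\beta$ has its own unknowns $(X^\beta,\Delta^\beta)$ and the right-hand side $Y=fe_\beta^\top$. The vector $f\in\mathbb C^n$ is a further unknown, shared by all copies.

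**Proposition 4.** *Suppose that one of the following systems is regular for generic $(\theta,Q)$:*

*(a) $\Sigma^+$;*

*(b) $\Sigma$ with the last row of $S$ deleted.*

*Then almost every design of type $(d,m,p)$ is identifying.*

**Proof.** Let $\Omega$ be a nonempty Zariski open set of points $(\theta,Q)$ at which the given system is regular, the realization is minimal and all $G_i\neq0$. In both cases $\Sigma$ is regular on $\Omega$. So the polynomial map $\Psi(\theta,Q)=(\theta,\Phi(Q))$ has injective derivative on $\Omega$.

Let $\mathcal X$ be the Zariski closure of the image of $\Psi$. It has the same dimension as $\Omega$. Its singular locus has smaller dimension, and so does the image of the complement of $\Omega$. For generic $(\theta,Q)$, the point $\Psi(\theta,Q)$ lies in neither set.

Take such a point and suppose that $F_{\bar Q}=F_Q$. Then $(\theta,\bar Q)\in\Omega$. The derivatives of $\Psi$ at the two points have the same range, namely the tangent space of $\mathcal X$. Thus, for every direction $\delta\theta$, there is a matrix $\Delta$ with
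$$\partial_\theta F_{\bar Q}[\delta\theta]=\partial_\theta F_Q[\delta\theta]+\partial_QF_Q[\Delta]. \tag{3}$$
By minimality, there is an invertible $T$ with $A_{\bar Q}=T^{-1}A_QT$, $TBR=BR$ and $SCT=SC$.

In case (a), vary only $R$, in the direction $e_je_\beta^\top$. The left side of (3) is $SC(zI-A_Q)^{-1}TBe_je_\beta^\top$. Put $f=(T-I)Be_j$. Then (3) says that the transfer matrix of $(A_Q,BR,SC)$ has zero derivative in the direction $(B\Delta C,-fe_\beta^\top,0)$. Applying Lemma 2 for each $\beta$ gives a solution of $\Sigma^+$, so $f=0$. Since $j$ is arbitrary, $TB=B$.

It follows that $SC(zI-A_Q)^{-1}B=SC(zI-A_{\bar Q})^{-1}B$. The resolvent identity now gives
$$SC(zI-A_Q)^{-1}B\,(\bar Q-Q)\,(I-G\bar Q)^{-1}G=0 .$$
The factor $(I-G\bar Q)^{-1}G$ is invertible as a rational matrix. By observability, $B(\bar Q-Q)=0$, and so $\bar Q=Q$.

In case (b), vary only $S$, in the direction $e_pe_j^\top$. Now (3) and Lemma 2 give $(X,\Delta)$ with
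$$A_QX-XA_Q=B\Delta C,\qquad XBR=0,\qquad SCX=e_pe_j^\top C(I-T^{-1}).$$
The first $p-1$ rows of $SCX$ vanish, so $X=0$. Since $j$ is arbitrary, $CT^{-1}=C$. Hence $C(zI-A_Q)^{-1}BR=C(zI-A_{\bar Q})^{-1}BR$. The dual of the preceding argument gives $\bar Q=Q$. $\square$

## 4 Attaining the lower bound

Throughout this section $d\ge2$. We prove generic regularity of $\Sigma$ and $\Sigma^+$ by taking two limits. The first makes the coupling weak, and the second moves the poles of the nodes into clusters. In the limit, the equations nearly decouple over the rows of $\Delta$.

Every operation on (1) is applied to all copies in $\Sigma^+$. The right-hand side $Y$ is never rescaled.

### 4.1 Reduction to equations for single rows

Call a set $Z$ of ordered pairs of distinct nodes *admissible* if it never contains both $(j,i)$ and $(i,j)$, and each node is the first entry of at most $d-1$ pairs. The *reduced system* has unknowns $x_{jk}$ and $\Delta_{ji}$, $i\neq j$, and equations
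$$x_{jk}R_j+\sum_{i\ne j}\frac{\Delta_{ji}R_i}{\lambda_{jk}-\lambda_{i0}}=Y_{jk}, \tag{4}$$
$$x_{jk}S_j=\sum_{i\ne j}\frac{\Delta_{ij}S_i}{\lambda_{jk}-\lambda_{i0}}, \tag{5}$$
$$\Delta_{ji}=0\quad\text{for }(j,i)\in Z. \tag{6}$$
Here $Y_{jk}$ is row $(j,k)$ of $Y$. The reduced form of $\Sigma$ has $Y=0$. That of $\Sigma^+$ has $m$ copies, with $Y=fe_\beta^\top$.

**Lemma 5.** *Suppose that the reduced form of $\Sigma$ (or $\Sigma^+$) on $N'\ge N$ nodes is regular for some admissible $Z$ and some $\lambda,R,S$. Then $\Sigma$ (or $\Sigma^+$) on $N$ nodes is generically regular. If $Z$ is empty, it is regular at $Q=0$ for generic $\theta$.*

**Proof.** A solution of the reduced system on a subset of the nodes extends by zero to a solution on all nodes. So we may assume that $N'=N$.

Let $E_{ij}=1$ if $(j,i)\in Z$, and $E_{ij}=0$ otherwise. In (1), put $Q=\varepsilon E$ and $\Delta_{jj}=\varepsilon\delta_j$. Since $AX-XA$ has zero diagonal, the diagonal entries of the first equation are divisible by $\varepsilon$. Divide them by $\varepsilon$. It suffices to prove regularity of the resulting system at $\varepsilon=0$.

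Take the $\lambda_{jk}$ distinct and the $c_{jk}$ nonzero. At $\varepsilon=0$, the off-diagonal entries of the first equation give
$$X_{jk,il}=\frac{\Delta_{ji}\,c_{il}}{\lambda_{jk}-\lambda_{il}}\quad(i\ne j),\qquad X_{jk,jl}=0\quad(l\ne k).$$
Write $x_{jk}=X_{jk,jk}$ and substitute into the remaining equations. After cancelling factors $c_{jk}$, the equations $XBR=Y$ and $SCX=0$ become (4) and (5), with $G_i(\lambda_{jk})$ in place of $1/(\lambda_{jk}-\lambda_{i0})$. The diagonal equations $(BECX-XBEC)_{jk,jk}=\delta_jc_{jk}$ become
$$\delta_j+\sum_{i\ne j}G_i(\lambda_{jk})\,(E_{ji}\Delta_{ij}+E_{ij}\Delta_{ji})=0. \tag{7}$$
All coefficients are polynomial in $c$. We may therefore specialize to $c_{i0}=1$ and $c_{il}=0$ for $l\ge1$. Then $G_i(\lambda_{jk})=1/(\lambda_{jk}-\lambda_{i0})$.

System (7) involves only the $\delta_j$ and the $\Delta_{ji}$ with $(j,i)\in Z$. We claim that it is regular in these unknowns for generic $\lambda$. Fix distinct $\lambda_{i0}$. For each $j$, assign distinct indices $k\ge1$ to the pairs $(j,i)\in Z$, and set $\lambda_{jk}=\lambda_{i0}+\eta$. Multiply equation $(j,k)$ by $\eta$ and let $\eta\to0$. Since $(i,j)\notin Z$, the limit is $\Delta_{ji}=0$. The equations with $k=0$ then give $\delta_j=0$, which proves the claim.

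Thus, for generic $\lambda,R,S$, system (7) forces $\delta=0$ and (6), while (4)–(6) is regular. $\square$

We now choose the poles. Partition some of the nodes into *groups* of size $p\ge1$, and call the other nodes *free*. Each group $g$ *lists* $d-1$ distinct other groups $h_1(g),\dots,h_{d-1}(g)$, in such a way that no two groups list each other. Put $h_0(g)=g$. We say that node $j$ lists node $i$ if the group of $j$ lists the group of $i$.

Choose distinct numbers $s_g$ and set
$$\lambda_{jk}=s_{h_k(g)}+\eta j\qquad(j\in g).$$
Give the free nodes fixed distinct poles, different from all $s_g$. Let $\mu_{jk}$ be the value of $\lambda_{jk}$ at $\eta=0$, and define
$$a_j(s)=\Big(\prod_{l\ne k}(\mu_{jl}-s)\Big)_{k=0}^{d-1}\in\mathbb C^d. \tag{8}$$
The entries of $a_j$ form a basis of the polynomials of degree less than $d$. Hence its values at any $d$ distinct points are linearly independent. Also, $a_j(\mu_{jk})$ is a nonzero multiple of $e_k$.

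Write $x_j=(x_{jk})_k$ and $f_j=(f_{jk})_k$. We regard $Y_j=(Y_{jk})_k$ as an element of $\mathbb C^d\otimes\mathbb C^m$. In copy $\beta$ of $\Sigma^+$ it equals $f_j\otimes e_\beta$.

**Lemma 6.** *Suppose that any $p$ columns of $S$ are independent. The reduced system is regular for small $\eta\ne0$ if the system formed by (6) and the following equations is regular:*
$$\Delta_{ji}=0\quad\text{whenever $i$ lists $j$}, \tag{9}$$
$$x_j\otimes R_j+\sum_{i\ne j}\alpha_{ji}\Delta_{ji}\;a_j(\mu_{i0})\otimes R_i=Y_j, \tag{10}$$
$$x_{j0}S_j=\sum_{i\ne j}\omega_{ji}\Delta_{ij}S_i. \tag{11}$$
*Here $\alpha_{ji}$ and $\omega_{ji}$ are certain constants independent of $R$ and $S$. All $\alpha_{ji}$ are nonzero, and $\omega_{ji}=0$ exactly when $i$ lists $j$.*

**Proof.** Replace the unknown $\Delta_{ji}$ by $\eta\Delta_{ji}$ whenever $j\in g$ and $i\in h_k(g)$ for some $k\ge0$. For these pairs, $\lambda_{jk}-\lambda_{i0}=\eta(j-i)$. As $\eta\to0$, the coefficient of such an unknown in (4) tends to $e_k\otimes R_i/(j-i)$. For the other pairs it tends to $(1/(\mu_{jk}-\mu_{i0}))_k\otimes R_i$. Both are nonzero multiples of $a_j(\mu_{i0})\otimes R_i$, which gives (10).

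Equation (5) with $k=0$ tends to (11). The coefficient $\omega_{ji}$ is $1/(j-i)$ if $i$ and $j$ share a group, $0$ if $i$ lists $j$, and $1/(\mu_{j0}-\mu_{i0})$ otherwise.

Finally, let $j\in g$ and $k\ge1$, and multiply (5) by $\eta$. The unknowns $\Delta_{ij}$ with $i\in h_k(g)$ were not rescaled, because $h_k(g)$ does not list $g$. The limit is therefore $\sum_{i\in h_k(g)}\Delta_{ij}S_i/(j-i)=0$. These $p$ columns of $S$ are independent, so we obtain (9). The specialization principle completes the proof. $\square$

The next lemma handles the row equations (10).

**Lemma 7.** *Let $a:\mathbb C\to\mathbb C^d$ have independent values at any $d$ distinct points. Let $s_1,\dots,s_t\in\mathbb C$, and let $\rho_1,\dots,\rho_t\in\mathbb C^q$ be generic.*

*(a) If $t\le dq$ and no value occurs more than $q$ times among the $s_i$, then the vectors $a(s_i)\otimes\rho_i$ are independent.*

*(b) If $q\ge d$, $t=dq-1$ and the $s_i$ are distinct, then the span of these vectors contains no subspace $\phi\otimes\mathbb C^q$ with $\phi\ne0$.*

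**Proof.** (a) Order the $s_i$ so that equal values are consecutive, and let the $\rho_i$ cycle through $e_1,\dots,e_q$. Each basis vector is then paired with at most $d$ values $s_i$, all distinct. This choice gives independent vectors.

(b) Independence and the stated property together say that a linear system with coefficients polynomial in $\rho$ is regular. So one example suffices.

Identify a linear map $W:\mathbb C^d\to\mathbb C^q$ with the functional $\phi\otimes\rho\mapsto\rho^\top W\phi$. Fix an injective $W$ and put
$$\mathcal V_i=\{a(s_i)\otimes\rho:\ \rho^\top Wa(s_i)=0\}.$$
By Rado's (1942) theorem, independent vectors can be chosen, one from each $\mathcal V_i$, provided that $\dim\sum_{i\in I}\mathcal V_i\ge|I|$ for every index set $I$.

If $|I|\le d$, the sum is direct and has dimension $|I|(q-1)\ge|I|$. Now let $|I|>d$, and let $W'$ annihilate the sum. Then $W'a(s_i)$ is a multiple of $Wa(s_i)$ for $d+1$ vectors $a(s_i)$, any $d$ of which are independent. Hence $W'$ is a multiple of $W$, and the sum has dimension $dq-1\ge|I|$.

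The chosen vectors therefore span the kernel of the functional $W$. This kernel contains $\phi\otimes\mathbb C^q$ only if $W\phi=0$, that is, only if $\phi=0$. $\square$

### 4.2 Arbitrary numbers of inputs and outputs

**Proposition 8.** *Let $0\le p\le m$, $m+p\ge2$ and $N\le dm+(d-1)p$. Then $\Sigma$ is generically regular.*

**Proof.** By Lemma 5 we may take $N=dm+(d-1)p$ and treat the reduced system. Let $R$ and $S$ be generic.

Suppose first that $p=0$, so that $N=dm\ge2d$. The set $Z=\{(j,j+k):1\le k<d\}$, with indices modulo $N$, is admissible. Take distinct poles and use (8) with $\mu=\lambda$. After (6), row $j$ has $N-d=d(m-1)$ unknowns $\Delta_{ji}$. Project (4) to $\mathbb C^d\otimes(\mathbb C^m/\mathbb CR_j)$, which removes $x_j$. By Lemma 7(a) with $q=m-1$, all these unknowns vanish. Then $x_j=0$ as well.

Now let $p\ge1$. Form $\gamma=\lfloor N/p\rfloor\ge2d-1$ groups, indexed modulo $\gamma$. Fewer than $p$ nodes are free. Put $h_k(g)=g+k$. No two groups list each other, since $\gamma>2d-2$. For each grouped node $j$, put into $Z$ one pair $(j,i)$ for each group that it lists, with $i$ in that group. This set is admissible, and we apply Lemma 6.

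In the row of a node $j\in g$, equations (6) and (9) remove disjoint sets of $d-1$ and $(d-1)p$ unknowns. The number of unknowns $\Delta_{ji}$ left is
$$N-1-(d-1)-(d-1)p=d(m-1).$$
Among them, each value $\mu_{i0}$ occurs at most $m-1$ times. This is clear if $m>p$. If $m=p$, then $\gamma=2d-1$ and there are no free nodes, so exactly $p-1$ unknowns remain in each of the groups $g,\dots,g+d-1$, and none elsewhere. Projecting (10) modulo $R_j$ and applying Lemma 7(a), we find that row $j$ and $x_j$ vanish.

Each equation (11) now involves only the columns $S_i$ of the free nodes. These columns are independent, and $\omega_{ji}\neq0$ for free $i$. So the rows of the free nodes vanish too. Equation (10) then gives $x_j=0$ for these nodes. $\square$

**Theorem 9.** *Let $d\ge2$ and $1\le p\le m$.*

*(a) If $d(m+p)\ge N+p$, then almost every design of type $(d,m,p)$ is locally identifying.*

*(b) If $m\ge2$ and $d(m+p-1)\ge N+p-1$, then almost every design of type $(d,m,p)$ is identifying.*

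**Proof.** Part (a) follows from Proposition 8. For (b), apply Proposition 8 with $p-1$ outputs, and then Proposition 4(b). $\square$

**Remark 2.** Let $p\le m\le N$. For a locally identifying design, Theorem 3 requires $d\ge(N+mp/N)/(m+p)$. Theorem 9(a) shows that $d\ge(N+p)/(m+p)$ suffices. These two thresholds differ by less than $1/2$.

### 4.3 Global identifiability at the threshold

If $d$ does not divide $N$, Theorem 9(b) with $p=1$ uses one signal more than the lower bound. We remove it by means of $\Sigma^+$.

**Proposition 10.** *Let $p=1$. Then $\Sigma^+$ is generically regular in each of the following cases:*

*(a) $m\ge d+1$ and $N\le dm+d-2$;*

*(b) $m\ge3d^3$ and $N\le dm+d-1$.*

**Proof.** We use Lemmas 5 and 6, with $S=(1,\dots,1)$ and with every node forming its own group. We may assume that $N$ equals its upper bound. Nodes are indexed modulo $N$.

(a) Take $R$ generic, $h_k(j)=j+k$ and $Z=\{(j,j+k):1\le k<d\}$. After (6) and (9), row $j$ has $N-1-2(d-1)=d(m-1)-1$ unknowns $\Delta_{ji}$. Project the $m$ copies of (10) modulo $R_j$. They show that $f_j\otimes(\mathbb C^m/\mathbb CR_j)$ lies in the span of the coefficient vectors of these unknowns. Lemma 7(b) with $q=m-1$ gives $f_j=0$. By Lemma 7(a), all other unknowns vanish.

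(b) Here every row system will be square, so no single row determines $f_j$. We instead use the equations (11), which couple the rows. To separate the contributions of the rows, we choose $R$ so that all row systems become singular, each in a different way.

*Step 1: blocks.* Write $m=Ld+r$ with $0\le r<d$, so that $L\ge3d^2$. Split the inputs into blocks $U_\ell$, $\ell\in\mathbb Z_L$, with $|U_0|=d+r$ and $|U_\ell|=d$ otherwise. Put $\nu=dr+d-1$. Then $\nu<d^2$ and $N=Ld^2+\nu$.

Consider the digraph on $\mathbb Z_L$ with arcs $\ell\to\ell+k$ for $1\le k\le d^2$. For $d^2\le\ell<d^2+\nu$, replace the arc $\ell\to\ell+1$ by the two arcs $\ell\to0$ and $0\to\ell+1$. Since $L\ge3d^2$, this creates no loops or repeated arcs. The digraph is connected and has $N$ arcs, and in-degree equals out-degree at every vertex. It therefore has an Euler circuit, with successive vertices $\ell(1),\dots,\ell(N)$.

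Split the nodes into blocks $V_\ell=\{j:\ell(j)=\ell\}$. Then
$$|V_0|=d|U_0|+d-1,\qquad|V_\ell|=d|U_\ell|\quad(\ell\ne0).$$
The $N$ pairs $(\ell(j-1),\ell(j))$ are distinct, and $\ell(j-1)\ne\ell(j)$.

*Step 2: square row systems.* Fix a cyclic order on each $V_\ell$. Let node $j$ list $j+1$ and its $d-2$ successors in its own block. No two nodes list each other, since blocks have at least $d^2>2d-2$ nodes and consecutive nodes lie in different blocks.

For $j\in V_0$, put into $Z$ the pairs $(j,i)$ where $i$ is one of the $d-1$ successors of $j$ in $V_0$. For $j\notin V_0$, put into $Z$ any $d-1$ pairs $(j,i)$ with $i\in V_0\setminus\{j-1\}$. This set is admissible.

In row $j$, equation (9) removes the entries at $j-1$ and at the $d-2$ predecessors of $j$ in its block. Equation (6) removes $d-1$ other entries, all in $V_0$. Let $\xi_j$ collect $x_j$ and the remaining entries. It has $d+N-1-2(d-1)=dm$ components. Copy $\beta$ of (10) and (11) reads
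$$M_j(R)\,\xi_j^\beta=f_j\otimes e_\beta\quad\text{for all }j,\qquad\sum_jP_j\xi_j^\beta=0, \tag{12}$$
where $M_j(R)$ is square and
$$P_j\xi_j=x_{j0}e_j-\sum_{i\ne j}\omega_{ij}\Delta_{ji}e_i\in\mathbb C^N .$$

For generic $R$, each $M_j(R)$ is invertible, by Lemma 7(a) applied modulo $R_j$. Put $\phi_j=f_j/\det M_j(R)$. Then (12) implies
$$\sum_jP_j\operatorname{adj}\big(M_j(R)\big)(\phi_j\otimes e_\beta)=0\qquad(\beta=1,\dots,m). \tag{13}$$
It suffices to prove that (13) is generically regular in the unknowns $\phi_j$. Its coefficients are polynomial in $R$. So we need only one $R$ at which it is regular, and the $M_j(R)$ may be singular there.

*Step 3: a singular choice of $R$.* Let each $R_i$ be generic among the vectors supported on $U_{\ell(i)}$. Then $M_j$ is a direct sum of blocks indexed by $\ell$. Block $\ell$ maps the unknowns belonging to $V_\ell$ into $\mathbb C^d\otimes\mathbb C^{U_\ell}$, where $x_j$ belongs to $V_{\ell(j)}$. By Step 2, its number of columns is
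$$\begin{cases}d|U_\ell|+1&\text{if }\ell=\ell(j),\\ d|U_\ell|-1&\text{if }\ell=\ell(j-1),\\ d|U_\ell|&\text{otherwise.}\end{cases}$$
Every block has maximal rank by Lemma 7(a). For block $\ell(j)$, one applies the lemma modulo $R_j$, omitting one unknown $\Delta_{ji}$.

Hence $M_j$ has corank one, and $\operatorname{adj}M_j=\zeta_j\psi_j^\top$ with $\zeta_j,\psi_j\ne0$. The kernel vector $\zeta_j$ is supported on block $\ell(j)$. The left kernel vector $\psi_j$ is supported on block $\ell(j-1)$. Lemma 7(b) gives
$$\psi_j^\top(\phi\otimes e_\beta)=0\ \text{ for all }\beta\in U_{\ell(j-1)}\quad\Longrightarrow\quad\phi=0. \tag{14}$$

The vector $P_j\zeta_j$ is supported on $V_{\ell(j)}$. We claim that it is nonzero. Otherwise, the only components of $\zeta_j$ that can be nonzero are $x_{jk}$ and $\Delta_{j,h_k(j)}$ with $k\ge1$. The $k$th part of $M_j\zeta_j=0$ is then a linear relation between $R_j$ and $R_{h_k(j)}$, whose coefficients are nonzero multiples of these two components. The two rows are independent, so $\zeta_j=0$. This is a contradiction.

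*Step 4: conclusion.* At this choice of $R$, equation (13) becomes
$$\sum_i\psi_i^\top(\phi_i\otimes e_\beta)\;P_i\zeta_i=0 .$$
Fix $j$, take $\beta\in U_{\ell(j-1)}$, and consider the coordinates in $V_{\ell(j)}$. Term $i$ contributes only if $(\ell(i-1),\ell(i))=(\ell(j-1),\ell(j))$, that is, only if $i=j$. Since $P_j\zeta_j\ne0$, implication (14) gives $\phi_j=0$. Thus (13) is regular. $\square$

**Proof of Theorem 1.** If $m+p\le N/d$, then (2) holds. Theorem 3 therefore gives $\kappa\ge\kappa_{\rm loc}\ge\lfloor N/d\rfloor+1$.

Now take $p=1$. For $m=\lfloor N/d\rfloor$ we have $d(m+1)\ge N+1$, so Theorem 9(a) gives the value of $\kappa_{\rm loc}$. For $m=\lceil N/d\rceil\ge2$, Theorem 9(b) gives $\kappa\le\lceil N/d\rceil+1$. This also settles case (i).

In cases (ii) and (iii), the value $m=\lfloor N/d\rfloor$ satisfies hypothesis (a) or (b) of Proposition 10, respectively. Proposition 4(a) completes the proof. $\square$

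### 4.4 Reconstruction of networks with bounded weights

Theorem 1 allows a null set of exceptional matrices, and this set could contain sparse ones. If a bound on the weights is known, a design with small node gains treats all graphs at once. We use the Frobenius norm.

**Theorem 11.** *Let $2\le d<N$ and $b>0$. There is a design of type $(d,\lceil N/d\rceil,1)$ for which $\Phi$ is injective on $\{Q:\|Q\|\le b\}$. Moreover, the derivative $J$ of $\Phi$ at $0$ has a left inverse $J^\dagger$ such that, for every $Q$ in this ball, the iteration*
$$Q_0=0,\qquad Q_{t+1}=Q_t+J^\dagger\big(\Phi(Q)-\Phi(Q_t)\big)$$
*satisfies $\|Q_t-Q\|\le2^{-t}b$. For no design with $m+p\le N/d$ is $\Phi$ injective on this ball.*

**Proof.** Let $m=\lceil N/d\rceil$. Apply Lemma 6 on $dm$ nodes, with $p=1$, $h_k(j)=j+k$ modulo $dm$, and $Z$ empty. After (9), each row has $d(m-1)$ unknowns $\Delta_{ji}$. So the limit system is regular, by Lemma 7(a) applied modulo $R_j$. By Lemma 5, there is a real design on $N$ nodes for which $J$ is injective.

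Choose $b_0>0$ so that $Q\mapsto Q-J^\dagger\Phi(Q)$ has Lipschitz constant at most $1/2$ on the ball of radius $2b_0$. For $\|Q\|\le b_0$, induction gives $\|Q_t-Q\|\le2^{-t}b_0$. The iterates depend on $Q$ only through $\Phi(Q)$, so $\Phi$ is injective on the ball of radius $b_0$.

Now multiply $C$ by $\sigma=b_0/b$. This replaces $\Phi(Q)$ by $\sigma\Phi(\sigma Q)$ and gives the claims for radius $b$. The last statement follows from Theorem 3. $\square$

## 5 Conclusions

Heterogeneous SISO nodes of order $d$, with $2\le d<N$, lower the number of external signals needed to identify almost every interconnection matrix from $N+1$ to about $N/d+1$. No choice of such nodes does better. The exact value is $\lfloor N/d\rfloor+1$ for local identifiability. For global identifiability it is the same in cases (i)–(iii) of Theorem 1, which cover all but finitely many $N$ for each $d$.

In the remaining cases we have determined $\kappa(N,d)$ only up to one. When $m$ and $p$ both exceed one, a gap also remains between Theorems 3 and 9. Finally, all our results concern exact data. It would be useful to know how the sensitivity to noise grows as the number of signals approaches the minimum.
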